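# Convergence of Self-Consuming Generative Models through Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are increasingly retrained on their own outputs, after users have kept their favourite of $K$ samples. When a fraction $\alpha>0$ of real data is mixed in, convergence of this loop for finite $K$ was known only in the contractive range $\alpha>1-1/K$. We settle the remaining range, for exact refitting on a finite output space.

First, we show that the loop is self-play in a regularised $K$-player game, and that it has a unique fixed point for every $\alpha>0$. With a single reward function, it always converges. With heterogeneous users, it converges for every population **if and only if** $\alpha\ge 1-1/K$.

Second, we consider retaining a fraction $\beta$ of the previous training set. When real data is too scarce to give stability by itself, the fixed point is stable for every population exactly when $\beta\ge 1/(K-1)$. For $\beta\ge 1/(K-1)+1/K$, the loop converges globally, even with no real data.

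## 1. Introduction

Much of the synthetic data on the web is curated: a user asks a model for several outputs and publishes one of them. The next model is trained on a mixture of these outputs and real data. Ferbach et al. (2024) formalised this loop for users who share one reward function, and Zhao et al. (2025) extended it to heterogeneous curation.

The basic question is whether the successive models converge. For finite $K$ and $\alpha>0$, the existing answer rests on a contraction argument, which requires $\alpha>1-1/K$. With four samples per request, more than three quarters of the training set must then be real. To our knowledge, convergence below this threshold was open even for a single reward function.

We approach the question through an idea of Calandriello et al. (2024). They showed that a supervised preference loss, when fed samples from the policy being trained, has the same expected gradient as self-play in a regularised game. We show that maximum likelihood on curated samples has this property too. The game now has $K$ players, and the real data supplies the regulariser.

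This game is monotone, which gives uniqueness of the fixed point. It also exposes two competing effects. Cyclic preferences rotate the model around the equilibrium, and discrete updates turn the rotation into an outward spiral. Competition among three or more samples damps the spiral. We compute the worst-case balance between these effects exactly. Throughout the non-contractive range the damping can be insufficient, but the deficit is made up by retaining a fraction $1/(K-1)$ of the old data.

## 2. Background

We first describe the loop and the earlier results that we build on.

### 2.1 Curated retraining

Let $\mathcal Y$ be a finite set of outputs, let $K\ge2$, and write $k=K-1$. A model is a distribution $\pi\in\Delta(\mathcal Y)$. We write $\langle\pi,f\rangle=\sum_y\pi(y)f(y)$, and products of functions on $\mathcal Y$ are pointwise.

**Preferences.** A *population* consists of a random user $u$ and, for each $u$ and $y$, a continuous distribution function $G_{u,y}$ on $\mathbb R$, measurable in $u$. Shown $y_1,\dots,y_K$, the user draws independent scores $\xi_i\sim G_{u,y_i}$ and keeps the output with the highest score.

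If the scores are rewards $r_i$ plus independent standard Gumbel noise, output $i$ is kept with the Luce probability $e^{r_i}/\sum_je^{r_j}$. Three cases are of particular interest.

- *Single reward:* $r_i=r(y_i)$.
- *Mixture of rewards:* $r_i=r_u(y_i)$.
- *Noisy reward:* the $r_i$ are independent, with laws that depend only on $y_i$.

Put $G_{u,\pi}=\sum_y\pi(y)G_{u,y}$ and

$$H_\pi(y)=K\,\mathbb E_u\int G_{u,\pi}^{\,k}\,dG_{u,y}.\tag{1}$$

Thus $H_\pi(y)/K$ is the probability that $y$ is kept against $k$ independent samples from $\pi$. The output kept from $K$ samples has law $\pi H_\pi$, so $\langle\pi,H_\pi\rangle=1$.

**Data model.** The real data has law $\pi^{\rm ref}$, with full support. Each training set contains fractions $\alpha\ge0$ of real data, $\beta\ge0$ of retained data, and $\gamma=1-\alpha-\beta>0$ of newly curated data. Exact maximum likelihood over $\Delta(\mathcal Y)$ gives

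$$\pi_{t+1}=T(\pi_t),\qquad T(\pi)=\alpha\pi^{\rm ref}+\beta\pi+\gamma\,\pi H_\pi.\tag{2}$$

The *standard loop* is the case $\beta=0$.

### 2.2 Retraining with a single reward

For $\alpha=\beta=0$, Ferbach et al. (2024) show that the model concentrates on outputs of maximal reward. For $\alpha>0$ they bound the expected reward and, given enough real data, the divergence from $\pi^{\rm ref}$. These bounds do not give convergence.

### 2.3 Retraining with heterogeneous curation

Zhao et al. (2025) add random noise to the reward and study four regimes, according to whether $\alpha=0$ and whether $K=\infty$. For finite $K$ and $\alpha>0$ they use contraction in total variation, which applies when $K(1-\alpha)<1$. Their nonlinear Perron–Frobenius argument concerns $K=\infty$. Wei et al. (2026) allow preferences to evolve with the model, and also obtain global convergence under a contraction condition.

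### 2.4 Online IPO

Calandriello et al. (2024) draw both responses in the IPO loss from the current policy, without differentiating through the sampling. They prove that the expected update is the self-play update for the regularised two-player game of Munos et al. (2023). Its stationary point is therefore the Nash equilibrium of that game.

## 3. Comparative discussion of retraining loops

Three features determine the long-run behaviour of Equation (2).

**Real data.** The ratio $\tau=\alpha/\gamma$ is the regularisation strength. For a given population and $\pi^{\rm ref}$, it determines the equilibrium.

**Heterogeneity.** If users agree on a best output, the loop preserves a partial order and converges. Without such agreement, it can oscillate.

**Retention.** For fixed $\tau$, increasing $\beta$ shortens each step and leaves the equilibrium unchanged.

| Population | Condition | Behaviour | Reference |
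|---|---|---|---|
| Noisy reward | $\beta=0$, $\alpha>1-1/K$ | Converges | Zhao et al. (2025) |
| Any | $\alpha>0$ | Unique fixed point | Proposition 4.3 |
| Any | $\alpha\ge k\gamma$ | Converges | Theorem 4.4(i) |
| Worst case | $0<\alpha<k\gamma$, $\beta<1/k$ | Almost no trajectory converges | Theorem 4.4(ii) |
| Single reward | $\alpha>0$ | Converges | Theorem 4.5 |
| Any | $\alpha>0$, $\beta\ge1/k$ | Asymptotically stable | Theorem 5.1 |
| Any | $\alpha\ge0$, $\beta\ge1/k+1/K$ | Converges | Theorem 5.2 |

*Table 1. Guarantees for curated retraining, with $k=K-1$.*

## 4. Retraining as self-play

We begin by identifying the game that the loop plays. The statements in this section allow general $\beta$, for use in Section 5.

### 4.1 Algorithm

Each of $K$ players chooses a model and submits one sample from it. A random user keeps one submission, and its owner receives $K$. Each player also pays for departing from the real data. If all other players use $\pi$, the payoff of $\pi'$ is

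$$\langle\pi',H_\pi\rangle-\tau\,\mathrm{KL}(\pi^{\rm ref}\,\|\,\pi').\tag{3}$$

An *equilibrium* will mean a model that is a best response to itself.

Let $\pi$ be a smoothly parametrised model with full support, and let $\mathtt{SG}$ denote a stop-gradient. Since $\sum_y\nabla\pi(y)=0$, the gradient of the training log-likelihood is

$$
\begin{aligned}
\nabla\,\mathbb E_{Y\sim\mathtt{SG}[T(\pi)]}\log\pi(Y)
&=\sum_y\Big(\alpha\frac{\pi^{\rm ref}(y)}{\pi(y)}+\gamma H_\pi(y)\Big)\nabla\pi(y)\\
&=\gamma\,\nabla\Big(\langle\pi,\mathtt{SG}[H_\pi]\rangle-\tau\,\mathrm{KL}(\pi^{\rm ref}\|\pi)\Big).
\end{aligned}
$$

For $\tau>0$, the payoff (3) is strictly concave in $\pi'$ and equals $-\infty$ on the boundary of the simplex. Hence $\pi$ is an equilibrium exactly when $H_\pi+\tau\pi^{\rm ref}/\pi$ is constant. Averaging under $\pi$ identifies the constant:

$$H_\pi+\tau\,\pi^{\rm ref}/\pi=1+\tau.\tag{4}$$

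Multiplied by $\gamma\pi$, this is the equation $T(\pi)=\pi$. We have obtained the following.

**Proposition 4.1.** *The retraining gradient is $\gamma$ times the self-play gradient of the game (3). For $\alpha>0$, the fixed points of $T$ are exactly the equilibria.*

For $\tau>0$, an equilibrium exists by Brouwer's theorem applied to $T$. For $\tau=0$, the equilibria are the models with $H_\pi\le1$, and any limit point of solutions of (4) as $\tau\downarrow0$ is one. In both cases, no output is kept against $k$ samples from an equilibrium with probability above $(1+\tau)/K$.

### 4.2 Analysis

We compare two models $\rho$ and $\pi$ through the ranks that they assign to a score. Draw $Y\sim\rho$ and $u$ independently, then $\xi\sim G_{u,Y}$, and set

$$S=G_{u,\rho}(\xi),\qquad R=G_{u,\pi}(\xi)/S.$$

**Lemma 4.2.** *Given $u$, the variable $S$ is uniform on $(0,1)$, and almost surely $R=F_u(S)/S$, where $F_u=G_{u,\pi}\circ G_{u,\rho}^{-1}$ is nondecreasing with values in $[0,1]$. Moreover,*

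$$H_\rho(Y)=\mathbb E[KS^k\mid Y],\qquad H_\pi(Y)=\mathbb E[KS^kR^k\mid Y],\tag{5}$$

$$k\,\mathbb E[KS^k(R-1)]=1-\langle\pi,H_\rho\rangle.\tag{6}$$

*Proof.* Given $u$, the score $\xi$ has the continuous distribution function $G_{u,\rho}$. Hence $S$ is uniform and $\xi=G_{u,\rho}^{-1}(S)$ almost surely, where the inverse is the quantile function. Equation (5) restates (1).

The quantity $\mathbb E[kS^{k-1}F_u(S)]$ is the probability that the best of $k$ scores from $\rho$ exceeds one score from $\pi$. It therefore equals $1-\langle\pi,H_\rho\rangle/K$. Multiplying by $K$ and subtracting $k\,\mathbb E[KS^k]=k$ gives (6). ∎

**Proposition 4.3.** *For every population and every $\alpha>0$, the loop has exactly one fixed point $\pi^*$.*

*Proof.* Since $R^k\ge1+k(R-1)$, Lemma 4.2 gives the monotonicity inequality

$$\langle\rho,H_\pi\rangle+\langle\pi,H_\rho\rangle\ge2.$$

If both models satisfy (4), the left side equals $2-\tau\langle\pi^{\rm ref},\rho/\pi+\pi/\rho-2\rangle$. This is less than $2$ unless $\rho=\pi$. ∎

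Our first main result shows that the fixed point need not attract the iterates, and that the contraction threshold cannot be lowered.

**Theorem 4.4.** *Let $K\ge2$ and $\alpha>0$.*

*(i) If $\alpha\ge k\gamma$, then $\mathrm{TV}(\pi_t,\pi^*)$ decreases to $0$ for every population, $\pi^{\rm ref}$ and $\pi_0$.*

*(ii) If $\alpha<k\gamma$ and $\beta<1/k$, there are a finite $\mathcal Y$, a population and a full-support $\pi^{\rm ref}$ such that $(\pi_t)$ fails to converge for Lebesgue-almost every $\pi_0$. The population can be taken to be a noisy reward, or a mixture of rewards, with bounded rewards in both cases.*

*In particular, for $\alpha>0$ the standard loop converges in every instance if and only if $\alpha\ge1-1/K$.*

Part (i) is the usual coupling argument, extended to the endpoint. Part (ii) uses outputs whose scores are interleaved in a cyclic order, as the faces of intransitive dice are. The proof is in Appendix B.1.

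### 4.3 A single reward

The failure in Theorem 4.4 requires that no output dominates all the others. The following proof adapts a comparison argument that Kingman (1978) used for selection and mutation.

**Theorem 4.5.** *Suppose that some $y_0$ satisfies $G_{u,y_0}\le G_{u,y}$ for all $u$ and $y$. Then $\pi_t\to\pi^*$ for every $K$, $\alpha>0$, $\beta$ and $\pi_0$. In particular, this holds for every single reward $r$, by taking $y_0\in\arg\max r$.*

*Proof.* Write $\pi\preceq\pi'$ if $\pi(y)\le\pi'(y)$ for all $y\ne y_0$. In that case

$$G_{u,\pi'}-G_{u,\pi}=\sum_{y\ne y_0}(\pi'(y)-\pi(y))(G_{u,y}-G_{u,y_0})\ge0.$$

Hence $H_\pi\le H_{\pi'}$ everywhere, and $T(\pi)\preceq T(\pi')$.

Let $\rho_t$ be the trajectory started from the point mass at $y_0$, which is the least element of this order. Then $\rho_t\preceq\rho_{t+1}$ and $\rho_t\preceq\pi_t$. So $\rho_t$ converges to a fixed point, necessarily $\pi^*$, and $\liminf\pi_t(y)\ge\pi^*(y)$ for $y\ne y_0$.

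At the remaining coordinate,

$$\pi_{t+1}(y_0)\ge\alpha\pi^{\rm ref}(y_0)+\big(\beta+\gamma H_{\rho_t}(y_0)\big)\pi_t(y_0).$$

The nonnegative factor in parentheses tends to $1-\alpha\pi^{\rm ref}(y_0)/\pi^*(y_0)$. Taking lower limits gives $\liminf\pi_t(y_0)\ge\pi^*(y_0)$. Since $\pi_t$ and $\pi^*$ both have mass one, $\pi_t\to\pi^*$. ∎

## 5. Retraining with retention

Theorem 4.4 shows that stabilising the loop with real data alone requires most of the data to be real. We now show that a fraction of order $1/K$ of old data is enough.

### 5.1 Algorithm

At each round, keep a fraction $\beta$ of the previous training set. Fill the rest with real and curated data in the ratio $\tau:1$. Under exact refitting, the retained part may equally be replaced by uncurated samples from $\pi_t$. The resulting map is (2), and its equilibria do not depend on $\beta$.

### 5.2 Analysis

We first linearise the loop. Let $\pi$ have full support, let $\langle\pi,\phi\rangle=0$, and put $\Phi_u=\sum_y\pi(y)\phi(y)G_{u,y}$. Differentiating (1) gives $DT(\pi)[\pi\phi]=\pi\,J\phi$, where

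$$J\phi=(\beta+\gamma H_\pi)\phi+\gamma b,\qquad b(y)=Kk\,\mathbb E_u\int G_{u,\pi}^{\,k-1}\Phi_u\,dG_{u,y}.\tag{7}$$

**Theorem 5.1.** *Let $\alpha>0$. The fixed point is asymptotically stable for every $\mathcal Y$, population and $\pi^{\rm ref}$ if and only if*

$$\alpha\ge(K-1)\gamma\qquad\text{or}\qquad\beta\ge\frac1{K-1}.$$

*Proof.* By Theorem 4.4, it remains to show that $\beta\ge1/k$ suffices. Take $\pi=\rho=\pi^*$ in the construction of Section 4.2, and write $\Phi=\Phi_u(\xi)$ and $Q=\mathbb E[S^{k-2}\Phi^2]$.

The function $\Phi_u$ is continuous, has bounded variation, and vanishes at $\pm\infty$. Integration by parts therefore gives the damping term

$$2\,\mathbb E[\phi(Y)b(Y)]=Kk\,\mathbb E_u\int G_{u,\pi^*}^{\,k-1}\,d(\Phi_u^2)=-Kk(k-1)Q.$$

Since $b(Y)=Kk\,\mathbb E[S^{k-1}\Phi\mid Y]$, Cauchy–Schwarz and (5) give

$$b(Y)^2\le Kk^2\,H_{\pi^*}(Y)\,\mathbb E[S^{k-2}\Phi^2\mid Y].$$

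Let $w=\beta+\gamma H_{\pi^*}=1-\alpha\pi^{\rm ref}/\pi^*$. Then $\beta\le w<1$, and $\gamma H_{\pi^*}/w=1-\beta/w\le1-\beta$. Consequently

$$
\begin{aligned}
\langle\pi^*,(J\phi)^2\rangle
&\le\langle\pi^*,(J\phi)^2/w\rangle\\
&\le\langle\pi^*,w\phi^2\rangle-\gamma Kk(k-1)Q+\gamma(1-\beta)Kk^2Q\\
&=\langle\pi^*,w\phi^2\rangle-\gamma Kk(\beta k-1)Q.
\end{aligned}
$$

For $\beta\ge1/k$, the spectral radius of $DT(\pi^*)$ is thus at most $(\max w)^{1/2}<1$. ∎

Less than twice this amount of retention gives global convergence.

**Theorem 5.2.** *Let $K\ge3$ and $\beta\ge\frac1{K-1}+\frac1K$, and let $\pi_0$ have full support. For every population and every $\alpha\ge0$, the sequence $\pi_t$ converges to an equilibrium of the game (3). If $\alpha>0$, then*

$$\mathrm{KL}(\pi^*\|\pi_{t+1})\le\Big(1-\alpha\min_y\frac{\pi^{\rm ref}(y)}{\pi^*(y)}\Big)\,\mathrm{KL}(\pi^*\|\pi_t).\tag{8}$$

The proof is in Appendix B.2. The restriction $K\ge3$ is necessary: for $K=2$ and $0<\tau<1$, Theorem 4.4(ii) applies to every $\beta<1$.

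The bound (8) also covers accumulating data, where $\beta_t=t/(t+1)$ and $\tau>0$ is fixed. It applies for all large $t$ with the same $\pi^*$, and $\sum_t\alpha_t=\infty$. Hence $\pi_t\to\pi^*$ whenever $K\ge3$.

## 6. Conclusion

Reading curated retraining as self-play determines when the standard loop converges. Any positive fraction of real data suffices for a single reward. For arbitrary populations, the exact requirement is $1-1/K$. With retention, we have found the exact region of local stability.

Our analysis assumes exact refitting and finitely many outputs. One range also remains undecided for the retention variant. If $0<\alpha<k\gamma$ and $1/k\le\beta<1/k+1/K$, we prove local stability but do not know whether convergence is global.

## References

- Bailey, J. P. and Piliouras, G. Multiplicative weights update in zero-sum games. *EC*, 2018.
- Bertrand, Q., Bose, A. J., Duplessis, A., Jiralerspong, M. and Gidel, G. On the stability of iterative retraining of generative models on their own data. *ICLR*, 2024.
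- Brandl, F. and Brandt, F. A natural adaptive process for collective decision-making. *Theoretical Economics*, 2024.
- Cai, Y. and Zheng, W. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv, 2026.
- Calandriello, D. et al. Human alignment of large language models through online preference optimisation. *ICML*, 2024. arXiv:2403.08635.
- Even-Dar, E., Mansour, Y. and Nadav, U. On the convergence of regret minimization dynamics in concave games. *STOC*, 2009.
- Falahati, A. et al. Curated synthetic data doesn't have to collapse: A theoretical study of generative retraining with pluralistic preferences. arXiv, 2026.
- Ferbach, D., Bertrand, Q., Bose, A. J. and Gidel, G. Self-consuming generative models with curated data provably optimize human preferences. *NeurIPS*, 2024. arXiv:2407.09499.
- Gerstgrasser, M. et al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv, 2024.
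- Kingman, J. F. C. A simple model for the balance between selection and mutation. *Journal of Applied Probability*, 1978.
- Laslier, B. and Laslier, J.-F. Reinforcement learning from comparisons: Three alternatives are enough, two are not. *Annals of Applied Probability*, 2017.
- Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. Gradient descent only converges to minimizers. *COLT*, 2016.
- Munos, R. et al. Nash learning from human feedback. arXiv, 2023.
- Wei, X., Xie, T., Zhu, D. and Zhang, X. Self-consuming generative models with co-evolving human preferences. arXiv:2610.09415, 2026.
- Zhao, H., Fu, J. and Pham, T. Convergence and stability analysis of self-consuming generative models with heterogeneous human curation. arXiv:2511.09002, 2025.

# Appendices

## A. Related Work

**Self-consuming models.** Without curation, Bertrand et al. (2024) study stabilisation by real data, and Gerstgrasser et al. (2024) study accumulation of data. Falahati et al. (2026) show that curation by several rewards can preserve diversity, and relate the limit to Nash bargaining.

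**Learning from comparisons.** For $K=2$, a continuous-time analogue of the loop with uniform $\pi^{\rm ref}$ appears in Brandl and Brandt (2024). They establish a unique attracting rest point using relative entropy. Outward spiralling of discrete multiplicative updates in two-player zero-sum games is well known (Bailey and Piliouras, 2018). Laslier and Laslier (2017) found that three samples give convergence where two do not, in an urn driven by a fixed tournament and with vanishing step size. Our results concern constant steps, every $K$ and arbitrary populations.

**Multi-player preference games.** The unregularised game, and the win-rate guarantee of its equilibria, appear in Cai and Zheng (2026). Its monotonicity reflects the socially concave structure studied by Even-Dar et al. (2009). With $\alpha=0$, Theorem 5.2 gives last-iterate convergence in this game without optimism or regularisation.

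## B. Proofs

### B.1 Proof of Theorem 4.4

**Part (i).** Let $d_t=\mathrm{TV}(\pi_t,\pi^*)$. Couple $K$ samples from $\pi_t$ with $K$ samples from $\pi^*$ so that all pairs agree with probability $(1-d_t)^K$. On that event, use the same user and scores. This gives

$$d_{t+1}\le f(d_t),\qquad f(d)=\beta d+\gamma\big(1-(1-d)^K\big).$$

For $d>0$ we have $f(d)<(\beta+\gamma K)d\le d$, because $\alpha\ge k\gamma$. Since $f$ is continuous, $d_t$ decreases to $0$.

**Part (ii).** We use the following standard fact, whose proof we include. Lee et al. (2016) use an argument of this kind for gradient descent.

**Lemma B.1.** *Let $T$ be a polynomial self-map of a simplex whose Jacobian determinant is not identically zero. Suppose that $DT$ has an eigenvalue of modulus greater than $1$ at an interior fixed point $\pi^*$. Then the initial points whose trajectories converge to $\pi^*$ form a null set.*

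*Proof.* Let $A=DT(\pi^*)$. Split the tangent space into the invariant subspaces $E^+$ and $E^-$ for eigenvalues of modulus $>1$ and $\le1$. Choose $\lambda_+>\lambda_->1$ and norms such that $\|Av\|\ge\lambda_+\|v\|$ on $E^+$ and $\|Av\|\le\lambda_-\|v\|$ on $E^-$. Use the maximum of these norms on the sum.

Fix $0<\epsilon<(\lambda_+-\lambda_-)/2$ and a closed ball $U$ around $\pi^*$ on which $\|DT-A\|\le\epsilon$. Suppose that two points of $U$ differ by $v$, with $\|v^+\|\ge\|v^-\|$. Their images differ by a vector $\tilde v$ with

$$\|\tilde v^+\|\ge(\lambda_+-\epsilon)\|v^+\|\ge\|\tilde v^-\|.$$

By iteration, the closed set $W$ of points whose trajectories stay in $U$ meets each translate of $E^+$ at most once. It is null by Fubini's theorem.

The map $T$ is a local diffeomorphism outside a null set, so preimages of null sets are null. Every trajectory converging to $\pi^*$ starts in $\bigcup_tT^{-t}(W)$. ∎

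We now construct an unstable fixed point in four steps.

**Step 1: parameters.** The assumption $0<\alpha<k\gamma$ says that $1<(1-\beta)/\gamma<K$. Hence there is $s_0\in(0,1)$ such that, with $g=1-s_0$,

$$\gamma(1-s_0^K)/g=1-\beta.\tag{9}$$

For an integer $D\ge2$, put $\kappa_n=1-|n|/D$. For a smooth function $\chi$ with compact support in $(s_0,1)$ and $0\le\chi<1$, put

$$\Lambda=\frac{\gamma K}{g}\,\kappa_1^2\int_{s_0}^1s^k\chi(s)^2\,ds.$$

By (9), $\Lambda\to1-\beta$ as $D\to\infty$ and $\chi\to1$ pointwise. Since $\beta<1/k$, we may fix $D$ and $\chi$ with

$$\Lambda>1-1/k.\tag{10}$$

Let $m=2D-1$ and $V(\theta)=-\sum_{0<|n|<D}\kappa_nn^{-2}e^{in\theta}$. This function is real, and $1+V''$ is the Fejér kernel, so $V''\ge-1$.

**Step 2: scores.** Take one user and $\mathcal Y=\{\bot\}\cup\mathbb Z_m$. The score of $\bot$ is uniform on $[0,s_0]$. For a large parameter $N$, the score of $j\in\mathbb Z_m$ has distribution function $G_j(s)=(s-s_0+e_j(s))/g$ on $[s_0,1]$, where

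$$e_j(s)=\frac{s^{1-k}}{N^2}\,\frac{d}{ds}\Big[s^{k+1}\chi(s)\,V\big(N\log s-2\pi j/m\big)\Big].$$

(In phases, $\pi$ is the usual constant.) All $O(\cdot)$ terms below refer to $N\to\infty$.

The function $e_j$ vanishes near both endpoints, and

$$e_j'(s)=\chi(s)V''(N\log s-2\pi j/m)+O(1/N).$$

Since $\max\chi<1$, we have $e_j'>-1$ for large $N$. So $G_j$ is a continuous distribution function. By construction,

$$\sum_je_j=0,\qquad\int_{s_0}^1s^{k-1}e_j(s)\,ds=0.\tag{11}$$

Let $\pi^\circ(\bot)=s_0$ and $\pi^\circ(j)=g/m$. The first identity in (11) gives $G_{\pi^\circ}(s)=s$ on $[0,1]$. The second, with integration by parts, gives $H_{\pi^\circ}(j)=(1-s_0^K)/g$. Also $H_{\pi^\circ}(\bot)=s_0^k$. Therefore

$$\beta+\gamma H_{\pi^\circ}(j)=1,\qquad\beta+\gamma H_{\pi^\circ}(\bot)<1.\tag{12}$$

**Step 3: an unstable eigenvalue.** Consider the complex functions $\phi$ with $\phi(\bot)=0$ and $\sum_j\phi(j)=0$. For these, the function $\Phi$ in (7) equals $m^{-1}\sum_j\phi(j)e_j$ on $[s_0,1]$ and vanishes elsewhere. By (7), (11) and (12), this space is invariant under $J$ at $\pi^\circ$. On it, $J=I+B$, where

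$$(B\phi)(j)=\gamma Kk\int s^{k-1}\Phi\,dG_j.$$

Use the Fourier basis $\phi_n(j)=e^{2\pi inj/m}$, for $0<|n|<D$. The corresponding functions are

$$\Phi_n(s)=-\frac{\kappa_ns^{1-k}}{n^2N^2}\frac{d}{ds}\Big[s^{k+1}\chi(s)e^{inN\log s}\Big]=\frac{\kappa_n}{inN}\big(s\chi(s)+O(1/N)\big)e^{inN\log s},$$

and the matrix of $B$ is

$$B_{n'n}=\frac{\gamma Kk}{g}\int_{s_0}^1s^{k-1}\,\Phi_n\,\overline{\Phi_{n'}'}\,ds.$$

For $n\ne n'$, the integrand is $e^{i(n-n')N\log s}$ times a smooth, compactly supported function. Each derivative of that function is bounded uniformly in $N$. Three integrations by parts give $B_{n'n}=O(N^{-3})$.

Since $\Phi_1'=(\kappa_1\chi+O(1/N))e^{iN\log s}$, we have

$$B_{11}=-ik\Lambda/N+O(N^{-2}).$$

Integration by parts determines the real part to the next order:

$$2\operatorname{Re}B_{11}=-\frac{\gamma Kk(k-1)}{g}\int_{s_0}^1s^{k-2}|\Phi_1|^2\,ds=-\frac{k(k-1)\Lambda}{N^2}+O(N^{-3}).$$

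By Gershgorin's theorem, each connected component of the union of the discs contains an eigenvalue. Here every component has diameter $O(N^{-3})$. Hence $J$ has an eigenvalue $\lambda=1+B_{11}+O(N^{-3})$, and

$$|\lambda|^2=1+\frac{k\Lambda\,\big(k\Lambda-(k-1)\big)}{N^2}+O(N^{-3}).$$

By (10), we can fix $N$ with $|\lambda|>1$.

**Step 4: Luce choice and real data.** We seek a population and a full-support model $\pi$ such that

$$\beta+\gamma H_\pi<1\ \text{ on }\mathcal Y,\qquad DT(\pi)\text{ has spectral radius greater than }1.\tag{13}$$

Neither condition involves $\pi^{\rm ref}$. The function $H_\pi(y)$ is a polynomial in $\pi$ whose coefficients are fixed multiples of choice probabilities. Both conditions are therefore open in $\pi$ and in those probabilities.

Move a small mass from $\bot$ in $\pi^\circ$, and spread it equally over $\mathbb Z_m$. This strictly lowers $G_\pi$ on $(0,1)$, and so strictly lowers every $H_\pi(y)$. By (12) and Step 3, the resulting model satisfies (13).

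For a *noisy reward*, give each displayed output $y$ an independent reward $L\xi$ with $\xi\sim G_y$, and apply Luce choice. The $\xi$'s almost surely have no ties, so the choice probabilities converge to the previous ones as $L\to\infty$. Fix $L$ for which (13) still holds.

For a *mixture of rewards*, replace each output $y$ by $M$ copies $(y,i)$. A user is an array of independent variables $\xi_{y,i}\sim G_y$, with reward function $r_u(y,i)=L\xi_{y,i}$. The models that divide mass equally among copies are invariant under $\pi\mapsto\pi H_\pi$. Under such a model, the $K$ displayed copy indices are distinct with probability at least $1-K^2/M$, and on that event the rewards are independent. The induced choice probabilities on $\mathcal Y$ therefore converge to those of the noisy reward as $M\to\infty$. For large $M$, (13) holds, with an unstable eigenvalue on this invariant subspace.

In either case, define

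$$\pi^{\rm ref}=\pi\,(1-\beta-\gamma H_\pi)/\alpha.$$

It is positive by (13), and it has mass one because $\langle\pi,H_\pi\rangle=1$. With this choice, $\pi$ is a fixed point, so $\pi=\pi^*$.

At the vertex $\delta_y$, use the coordinates $(\pi(x))_{x\ne y}$. The Jacobian is then diagonal, with entries $\beta+\gamma H_{\delta_y}(x)$, which are positive under Luce choice. Lemma B.1 applies, so almost no trajectory converges to $\pi^*$. Any limit of a trajectory is a fixed point, and Proposition 4.3 excludes other fixed points. ∎

### B.2 Proof of Theorem 5.2

Put $\eta=1-\beta>0$ and

$$h(r)=\log(\beta+\eta r^k)-\eta k(r-1).$$

The function $h$ is negative for large $r$. The next lemma shows that it is nevertheless nonnegative on average when $r$ is a ratio of ranks.

**Lemma B.2.** *Let $k\ge2$ and $1/k+1/K\le\beta<1$. For every nondecreasing $F:(0,1)\to[0,1]$,*

$$\int_0^1Ks^k\,h\big(F(s)/s\big)\,ds\ge0,$$

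*with equality only if $F(s)=s$ almost everywhere.*

*Proof.* Let $\nu$ be the probability measure with density $Ks^k$, and let $R(s)=F(s)/s$. We have

$$h'(r)=\eta k\Big(\frac{r^{k-1}}{\beta+\eta r^k}-1\Big).$$

This is bounded, and has the sign of $r^{k-1}-\beta-\eta r^k$. The latter vanishes at $1$, increases up to $(k-1)/(\eta k)>1$, and then decreases to $-\infty$. So there is $r_0>1$ such that $h'$ is negative on $[0,1)$, positive on $(1,r_0)$, and negative on $(r_0,\infty)$. In particular $h>0$ on $[0,1)$, and it remains to treat the set $\{R>1\}$.

We claim that $A(r)=r^K\nu\{R>r\}$ is nonincreasing for $r\ge1$. Let $\lambda>1$ and $R(s)>\lambda r$. Then $\lambda s<F(s)/r\le1$, and

$$R(\lambda s)\ge F(s)/(\lambda s)>r.$$

Thus dilation by $\lambda$ maps $\{R>\lambda r\}$ into $\{R>r\}$. It multiplies $\nu$-measure by $\lambda^K$, which proves the claim.

Next, the substitution $r=1/s$ gives

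$$\mathcal I:=\int_1^\infty h'(r)r^{-K}dr=\eta k\Big(\int_0^1\frac{s^k}{\eta+\beta s^k}\,ds-\frac1k\Big).$$

Under $\nu$, the mean of $s^k$ is $K/(2k+1)$. The strict form of Jensen's inequality gives

$$\int_0^1\frac{s^k}{\eta+\beta s^k}\,ds>\frac{1}{K\big(1-\beta k/(2k+1)\big)}\ge\frac1k.$$

The last inequality is equivalent to $\beta\ge1/k+1/K$. Hence $\mathcal I>0$.

Finally, by Fubini's theorem,

$$\int_{\{R>1\}}h(R)\,d\nu=\int_1^\infty h'(r)r^{-K}\big(A(r)-A(r_0)\big)\,dr+A(r_0)\,\mathcal I.$$

The integrand and the last term are both nonnegative. If the sum is zero, then $A(r_0)=0$ and $A=0$ almost everywhere on $(1,r_0)$, so $\nu\{R>1\}=0$. Equality in the lemma also forces $\nu\{R<1\}=0$. ∎

**One-step inequality.** Let $\pi^*$ be an equilibrium, and let $\pi$ be positive on its support. On that support, put $a=\alpha\pi^{\rm ref}/\pi^*$. Then

$$a+\gamma H_{\pi^*}=\eta.$$

For $\alpha>0$ this is (4). For $\alpha=0$ it follows from $H_{\pi^*}\le1$ and $\langle\pi^*,H_{\pi^*}\rangle=1$.

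Apply Lemma 4.2 with $\rho=\pi^*$. By (5),

$$\frac{T(\pi)(Y)}{\pi(Y)}=a(Y)\cdot\frac{\pi^*(Y)}{\pi(Y)}+\frac{\beta a(Y)}{\eta}\cdot1+\mathbb E\Big[\frac{\gamma KS^k}{\eta}\cdot(\beta+\eta R^k)\,\Big|\,Y\Big].$$

The three weights have total $a+\beta a/\eta+\gamma H_{\pi^*}/\eta=1$. Apply Jensen's inequality to the logarithm, average over $Y\sim\pi^*$, and use (6). This gives

$$
\begin{aligned}
\mathrm{KL}(\pi^*\|\pi)-\mathrm{KL}(\pi^*\|T(\pi))\ \ge\ &\alpha\Big\langle\pi^{\rm ref},\log\frac{\pi^*}{\pi}\Big\rangle+\gamma\big(1-\langle\pi,H_{\pi^*}\rangle\big)\\
&+\frac\gamma\eta\,\mathbb E[KS^kh(R)],
\end{aligned}\tag{14}
$$

where the first term on the right is absent if $\alpha=0$. The last term is nonnegative, by Lemma B.2 applied to each $F_u$.

**The case $\alpha>0$.** By (4), the first two terms on the right of (14) sum to $\alpha\langle\pi^{\rm ref},\psi\rangle$, where

$$\psi=\frac{\pi}{\pi^*}-1-\log\frac{\pi}{\pi^*}\ge0.$$

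Since $\mathrm{KL}(\pi^*\|\pi)=\langle\pi^*,\psi\rangle$, this proves (8), and convergence follows.

**The case $\alpha=0$.** Each $\pi_t$ has full support, because $\beta>0$. Since $H_{\pi^*}\le1$, inequality (14) shows that $\mathrm{KL}(\pi^*\|\pi_t)$ is nonincreasing, for every equilibrium $\pi^*$.

Fix one equilibrium, and let $\bar\pi$ be a limit point of $(\pi_t)$. The divergence stays bounded, so $\bar\pi$ is positive on the support of $\pi^*$. By continuity,

$$\mathrm{KL}(\pi^*\|\bar\pi)=\mathrm{KL}(\pi^*\|T(\bar\pi)).$$

The last term of (14) therefore vanishes at $\pi=\bar\pi$. By Lemma B.2, for almost every $u$ we have $G_{u,\bar\pi}(G_{u,\pi^*}^{-1}(s))=s$ for almost every $s$.

For such $s$ and any real $x$, monotonicity gives $G_{u,\bar\pi}(x)\ge s$ if $s<G_{u,\pi^*}(x)$, and $G_{u,\bar\pi}(x)\le s$ if $s>G_{u,\pi^*}(x)$. Hence $G_{u,\bar\pi}=G_{u,\pi^*}$. It follows that $H_{\bar\pi}=H_{\pi^*}\le1$, so $\bar\pi$ is itself an equilibrium.

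The sequence $\mathrm{KL}(\bar\pi\|\pi_t)$ is then nonincreasing and tends to $0$ along a subsequence. Therefore $\pi_t\to\bar\pi$. ∎

## C. Tabular example

For $K=2$, instability already occurs with four outputs. Take three equally likely users, whose strict rankings are the cyclic shifts of $0\succ1\succ2$. All of them rank a fourth output $\bot$ last. With $g=1-\pi(\bot)$ and indices modulo $3$,

$$H_\pi(j)=2-g+\tfrac13\big(\pi(j+1)-\pi(j-1)\big).$$

Let $\alpha=0.2$ and $\beta=0$, and let $\pi^{\rm ref}$ spread mass $0.0151$ equally over $\{0,1,2\}$. The fixed point spreads mass $g=0.755$ equally over these outputs. Its Jacobian has the eigenvalues

$$\gamma(2-g)\pm i\,\frac{\gamma g}{\sqrt{27}}=0.996\pm i\,\frac{0.604}{\sqrt{27}},$$

whose squared modulus exceeds $1.005$. The unique fixed point is thus unstable, although a fifth of every training set is real.
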